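# Laplacian Eigenvalues on the Permutahedron: Obstructions to Closed Forms Beyond the Hook Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral frames for ranked data are built from the Laplacian eigenvalues and eigenvectors of the permutahedron, one symmetry type at a time. For hook shapes these are given by cosine formulas. Chen, DeJong, Halverson, and Shuman asked for closed forms in the remaining shapes, beginning with $[n-2,2]$. We prove that, for all large $n$, not one eigenvalue of shape $[n-2,2]$ is expressible by radicals. For every fixed partition $\mu$ of $k$ other than a single column, we also prove that only a vanishing proportion of the eigenvalues of shape $[n-k,\mu]$ can be written with roots of unity and radicals nested to any fixed depth. The proofs combine the Bethe ansatz with a bound on the ramification of algebraic points of small height. They also show that almost all of these eigenvalues are simple.

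## 1 Introduction

The vote tallies of an election with $n$ ranked candidates form a signal on the permutahedron, the Cayley graph of $\mathbb S_n$ generated by the adjacent transpositions. Chen, DeJong, Halverson, and Shuman [5] analyze such signals with a tight frame whose atoms are Laplacian eigenvectors of a single symmetry type. For each shape $\gamma\vdash n$, their construction diagonalizes

$$\mathcal L=\sum_{i=1}^{n-1}\bigl(1-(i,i+1)\bigr)$$

on the irreducible module $V_\gamma$, of dimension $d_\gamma$. We write $\Lambda_\gamma$ for the set of eigenvalues and $\kappa_{\gamma,\lambda}$ for the multiplicity of $\lambda$. For the hook $\gamma=[n-k,1^k]$, the eigenvalues are [2, 9]

$$\sum_{i\in I}\Bigl(2-2\cos\frac{\pi i}{n}\Bigr),\qquad I\subseteq\{1,\dots,n-1\},\quad |I|=k. \tag{1}$$

The first direction for future work in [5, Sec. 8.1] is to find such formulas for other shapes. The shape $[n-2,2]$, which records unordered pair effects, is singled out there.

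*What should count as a closed form?* Let $\mathbb K_0$ be the field generated by all roots of unity. Let $\mathbb K_{r+1}$ be obtained from $\mathbb K_r$ by adjoining all roots, of all orders, of all its elements. A formula made of rational operations, trigonometric functions of rational multiples of $\pi$, and radicals nested $r$ deep takes its values in $\mathbb K_r$. Its length and the orders of its radicals may grow with $n$. A number is *expressible by radicals* if it lies in some $\mathbb K_r$, that is, if its Galois group is solvable. The numbers (1) lie in $\mathbb K_0$. If an eigenvector has coordinates in $\mathbb K_r$, then so does its eigenvalue, so the obstructions below also apply to the frame atoms.

We make three contributions. First, we prove that for all large $n$, no element of $\Lambda_{[n-2,2]}$ is expressible by radicals (Thm. 2 in Sec. 6). Second, we fix $r$ and any $\mu\vdash k$ with $\mu\ne[1^k]$, and prove that the proportion of eigenvalues of shape $[n-k,\mu]$ lying in $\mathbb K_r$ tends to zero (Thm. 1 in Sec. 5). Thus, among the families $[n-k,\mu]$, the hooks are exactly those that have a closed form of bounded depth. Third, we prove that $\kappa_{\gamma,\lambda}=1$ for almost all eigenvalues in each of these families, as observed empirically in [5, Remark 1] (Prop. 2 in Sec. 4).

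## 2 Examples

Small cases do have closed forms. The eigenvalues $1.2679$ and $4.7321$ of shape $[2,2]$, used throughout [5], are $3\pm\sqrt3$. The eigenvalues of shape $[3,2]$ are $3\pm\sqrt2$ and the roots of $\lambda^3-10\lambda^2+27\lambda-16$.

Reversing the ranking positions commutes with $\mathcal L$ and splits $V_{[4,2]}$ into rational subspaces of dimensions 6 and 3. Hence at least three eigenvalues of shape $[4,2]$ are expressible by radicals, and the threshold in Thm. 2 is at least 7.

## 3 Related Work

### 3.1 The Closed-Form Approach

Formula (1) is due to Bacher [2]; see also Friedman [9]. Edelman and White [8] studied the integer eigenvalues of the permutahedron. Ciucu [6] found the adjacency spectrum of the quartered Aztec diamond, a graph that closely resembles the Schreier graph of shape $[n-2,2]$. Thm. 2 explains why the attempt in [5] to adapt his method did not succeed.

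### 3.2 The Bethe Ansatz Approach

On two-row shapes, $\mathcal L$ is the Hamiltonian of the open Heisenberg chain, up to normalization. Its eigenvectors are sums of plane waves [1], and the same holds for other shapes. The construction in Sec. 4.1 is that of Yang [20], Gaudin [10], and Sutherland [19]. We include it to fix conventions. Lem. 3 is a weak form of a simplicity theorem of Mukhin, Tarasov, and Varchenko [15].

*What is known about the arithmetic of these solutions?* Galois groups have been computed for periodic chains of particular small lengths [14, 11, 3]. Jacobsen, Jiang, and Zhang [11] encountered unsolvable groups in this way. Bellwood and Munro [3] find the groups $\mathbb S_6$ and $\mathbb S_{10}$ for the ground state energies at lengths 10 and 12, and conjecture that symmetric groups persist. We know of no earlier proof of unsolvability for infinitely many lengths.

### 3.3 Heights and Discriminants

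Our strategy adapts the classical method of generating a Galois group by inertia elements that move few roots, used for trinomials by Osada [17]. The auxiliary polynomial in Lem. 5 is in the style of Dobrowolski [7].

For $\alpha\in(\overline{\mathbb Q}^\times)^k$, let $h(\alpha)$ be the sum of the logarithmic Weil heights of its coordinates. We call a sequence $(\alpha_\nu)$ *generic and small* if $h(\alpha_\nu)\to0$ and each proper algebraic subgroup contains $\alpha_\nu$ for only finitely many $\nu$. The root discriminant of a number field $F$ is $\operatorname{rd}F=|\operatorname{disc}F|^{1/[F:\mathbb Q]}$. We use four published theorems.

* **Bilu [4].** The Galois orbits of a generic and small sequence equidistribute with respect to Haar measure on the unit torus.
* **Zhang [21].** For each closed subvariety $Y$ of an algebraic torus over $\overline{\mathbb Q}$, there are $\varepsilon>0$ and finitely many torsion translates of subtori, contained in $Y$, that cover all points of $Y$ of height less than $\varepsilon$.
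* **Leshin [13, Thm. 1].** Only finitely many Galois extensions of $\mathbb Q$ have root discriminant below a given bound and a solvable group of given derived length.
* **Odlyzko [16].** Totally real fields with degrees tending to infinity satisfy $\liminf\operatorname{rd}F\ge60.8$.

## 4 Bethe Points for the Shapes $[n-k,\mu]$

In Secs. 4 and 5 we fix $\mu\vdash k$ with $\mu\ne[1^k]$, so $k\ge2$, and put $\gamma=[n-k,\mu]$. We realize $V_\mu$ by rational matrices, extend scalars to $\mathbb C$, and fix an invariant inner product. Constants denoted by $C$ depend only on $\mu$.

### 4.1 Preliminaries: Scattering Operators and Plane Waves

The module $\mathcal M=\operatorname{Ind}_{\mathbb S_{n-k}\times\mathbb S_k}^{\mathbb S_n}(1\otimes V_\mu)$ consists of the $V_\mu$-valued functions $f$ on tuples $1\le x_1<\dots<x_k\le n$. By Pieri's rule, it is the sum of $V_\gamma$ and modules of total dimension $O(n^{k-1})$. In particular, $d_\gamma\sim d_\mu n^k/k!$. With $s_j=(j,j+1)$ acting on $V_\mu$,

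$$(\mathcal Lf)(x)=\sum_{x'}\bigl(f(x)-f(x')\bigr)+\sum_{j:\,x_{j+1}=x_j+1}(1-s_j)f(x), \tag{2}$$

where $x'$ runs over the allowed tuples that differ from $x$ by $\pm1$ in one coordinate.

For $z\in(\mathbb C^\times)^k$, put $z_{-j}=1/z_j$ and

$$u_a=\frac{1+z_a}{2(1-z_a)},\qquad E(z)=\sum_{j=1}^k\bigl(2-z_j-z_j^{-1}\bigr),\qquad R_{jl}(d)=\frac{d+(j,l)}{d-1}.$$

Here $(j,l)$ acts on $V_\mu$, and $u_{-a}=-u_a$. We call $z$ *admissible* if the $2k$ numbers $z_a$ are distinct and $u_a-u_b\neq1$ whenever $|a|\ne|b|$.

A *word* $\omega=\omega_1\cdots\omega_k$ is a signed permutation of $1,\dots,k$. Consider the following moves on words.

* The moves $t_0$ and $t_k$ negate the first and the last letter. They carry the multiplier $1$.
* For $0<j<k$, the move $t_j$ replaces the letters $ab$ in places $j,j+1$ by $ba$. It carries the multiplier $R_{|a||b|}(u_a-u_b)$.

These moves satisfy the Coxeter relations of the affine Weyl group of type $C$, and the product of the multipliers around each relation is $1$. This follows from $R_{jl}(d)R_{jl}(-d)=1$, from the commutation of factors with equal or disjoint index pairs, and from the Yang–Baxter identity

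$$R_{jl}(d)R_{jm}(d+d')R_{lm}(d')=R_{lm}(d')R_{jm}(d+d')R_{jl}(d).$$

Let $\mathbf C(\omega)$ be the product of the multipliers, with later ones on the left, along any path from $12\cdots k$ to $\omega$ that avoids $t_k$. If $\omega$ ends in $a$, define

$$\mathbf T_a=\mathbf C(\omega)^{-1}\mathbf C(t_k\omega).$$

Moves on the first $k-1$ letters multiply $\mathbf C(\omega)$ and $\mathbf C(t_k\omega)$ on the left by the same factor. So $\mathbf T_a$ depends only on $a$, and $\mathbf T_{-a}=\mathbf T_a^{-1}$. Each $\mathbf T_a$ is the product along a closed path. Closed paths correspond to translations in the affine Weyl group, so the $\mathbf T_a$ commute. Moving the letter $j$ to each end in turn shows that $\mathbf T_j$ is a product, in some order, of the $2(k-1)$ factors

$$R_{jl}(-u_j\pm u_l),\qquad l\ne j. \tag{3}$$

**Definition 1.** A *Bethe point of level $n$* is an admissible $z\in(\overline{\mathbb Q}^\times)^k$ for which some $\mathbf v\ne0$ satisfies $\mathbf T_j(z)\mathbf v=z_j^{2n}\mathbf v$ for $1\le j\le k$.

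Galois conjugates of Bethe points are again Bethe points.

**Proposition 1.** *If $z$ is a Bethe point of level $n\ge2k^2$, then $E(z)$ is an eigenvalue of $\mathcal L$ on $\mathcal M$. In particular, it is totally real.*

*Proof.* Let $\sigma_\omega(j)=|\omega_j|$ and $A(\omega)=\sigma_\omega^{-1}\mathbf C(\omega)\mathbf v$. Choose square roots with $z_{-a}^{1/2}=z_a^{-1/2}$, and define on $\mathbb Z^k$

$$f(x)=\sum_\omega A(\omega)\prod_j z_{\omega_j}^{\,x_j-1/2}.$$

This is an eigenfunction of the Laplacian of $\mathbb Z^k$ with eigenvalue $E(z)$. Comparing with (2), it suffices to check three conditions:

1. $f$ has equal values at $x_1=0$ and $x_1=1$;
2. $f$ has equal values at $x_k=n$ and $x_k=n+1$;
3. $f(x+e_j)+f(x-e_{j+1})=(1+s_j)f(x)$ when $x_{j+1}=x_j+1$.

The first two follow from $A(t_0\omega)=A(\omega)$ and $A(t_k\omega)=z_{\omega_k}^{2n}A(\omega)$. For the third, pair $A=A(\omega)$ with $A'=A(t_j\omega)$. Write $y=z_{\omega_j}$, $y'=z_{\omega_{j+1}}$, and $d=u_{\omega_j}-u_{\omega_{j+1}}$. We need

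$$(1+yy')(A+A')=(1+s_j)(y'A+yA').$$

By construction, $A'=s_jR_{j,j+1}(d)A$. On the eigenspace $s_j=-1$ this gives $A'=-A$. On the eigenspace $s_j=1$ it gives

$$A'=-\frac{1+d}{1-d}A=-\frac{1+yy'-2y'}{1+yy'-2y}A.$$

The identity holds in both cases.

Finally, the allowed tuples contain a box with $2k$ consecutive values in each coordinate. The plane waves are linearly independent on this box by Vandermonde's determinant, so $f\ne0$ in $\mathcal M$. ∎

### 4.2 Almost All Eigenvalues Come from Bethe Points

**Lemma 1.** *For large $n$, every Bethe point of level $n$ has height at most $C/n$.*

*Proof.* The entries of $\mathbf T_j(z)$ are fixed rational functions of $z$, so its eigenvalues have height at most $C(h(z)+1)$. Hence $2n\,h(z)\le Ck(h(z)+1)$. ∎

**Lemma 2.** *There are $\varepsilon>0$ and a finite union $Z_0$ of proper algebraic subgroups with the following property. If $h(z),h(z')<\varepsilon$, $z\notin Z_0$, and $E(z)=E(z')$, then $z'$ is obtained from $z$ by permuting and inverting coordinates.*

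*Proof.* Apply Zhang's theorem to the hypersurface $E(z)=E(z')$. A torsion translate that does not project onto the whole $z$-torus projects into a proper algebraic subgroup, which we put into $Z_0$. On any other translate, the functions $z_j^{\pm1}$ are multiples of $2k$ distinct characters. Their sum equals the sum of the $2k$ functions $(z_j')^{\pm1}$. By linear independence of characters, the two lists agree up to order. ∎

Let $\Omega=\{\pi>\theta_1>\dots>\theta_k>0\}$, which we identify with the set of points $z=e^{i\theta}$. Here $u_j=\frac i2\cot(\theta_j/2)$, so $z$ is admissible and the $\mathbf T_j$ are unitary. The vectors $u/i$ fill the cone $\mathcal C=\{0<\xi_1<\dots<\xi_k\}$. Fix $\xi\in\mathcal C$, put $u=iU\xi$, and let $U\to\infty$. By (3),

$$\mathbf T_j=1+\frac{2i\xi_j}{U}\Bigl(H_j(\xi)+\sum_{l\ne j}\frac1{\xi_j^2-\xi_l^2}\Bigr)+O(U^{-2}),\qquad H_j(\xi)=\sum_{l\ne j}\frac{(j,l)}{\xi_j^2-\xi_l^2}. \tag{4}$$

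The $H_j(\xi)$ are therefore commuting symmetric operators.

**Lemma 3.** *The $H_j(\xi)$ have simple joint spectrum for some $\xi\in\mathcal C$. The $\mathbf T_j$ have simple joint spectrum on an open subset of $\Omega$ of full measure.*

*Proof.* As all the ratios $\xi_{j+1}/\xi_j$ tend to infinity, $\xi_j^2H_j$ tends to the Jucys–Murphy element $\sum_{l<j}(l,j)$. These elements have simple joint spectrum on $V_\mu$, which proves the first claim. By (4), some linear combination of the $\mathbf T_j$ has distinct eigenvalues at some point of $\Omega$. Its discriminant is analytic, so it is nonzero almost everywhere. ∎

**Proposition 2.** *Let $Z$ be a finite union of proper algebraic subgroups. As $n\to\infty$, all but $o(d_\gamma)$ of the eigenvalues of $\mathcal L$ on $V_\gamma$, counted with multiplicity, are simple and equal to $E(z)$ for a Bethe point $z\notin Z$ of level $n$.*

*Proof.* Choose finitely many disjoint closed cubes in $\Omega$ that avoid $Z\cup Z_0$, on which the joint spectrum is simple, and which cover all but a fraction $\delta$ of the volume $\pi^k/k!$. On each cube, each of the $d_\mu$ joint eigenvalues has the form $(e^{i\phi_j(\theta)})_j$ with $\phi$ real analytic.

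Let $m\in\mathbb Z^k$, and suppose that $\pi m/n$ lies in the cube at distance at least $\|\phi\|_\infty/n$ from its boundary. For large $n$, the map

$$\theta\mapsto\frac{2\pi m+\phi(\theta)}{2n}$$

is a contraction of the cube, and its fixed point solves the equations of Def. 1. This solution is isolated among the complex solutions, because $2nI-D\phi$ is invertible. It is therefore algebraic, and so it is a Bethe point.

The point determines the branch $\phi$ and then $m$. We thus obtain $(1-\delta-o(1))d_\mu n^k/k!$ distinct Bethe points in $\Omega$. No two of them differ by permuting and inverting coordinates, so their values $E(z)$ are distinct by Lems. 1 and 2. By Prop. 1, all but $O(n^{k-1})$ of these values lie in $\Lambda_\gamma$. The multiplicities sum to $d_\gamma$, so at least $(1-2\delta-o(1))d_\gamma$ of the values are simple. Now let $\delta\to0$. ∎

### 4.3 The Jacobian of the Bethe Equations

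*Where does the argument distinguish hooks from other shapes?* For $\mu=[1^k]$, every $\mathbf T_j$ equals $1$. The equations become $z_j^{2n}=1$, and their Jacobian vanishes identically modulo each prime dividing $n$. The next result implies that, for other shapes, identical vanishing is confined to a fixed finite set of primes.

Let $P_j(z,w)\in\mathbb Q(z)[w]$ be the product of the distinct monic irreducible factors of the characteristic polynomial of $\mathbf T_j$. Choose a nonzero $D\in\mathbb Z[z]$ such that $\mathcal R=\mathbb Z[z,1/D]$ contains the $z_j^{-1}$, the entries of the $\mathbf T_j^{\pm1}$, the coefficients of the $P_j$, and the inverses of their discriminants. Since $\mathbf T_j$ is unitary on $\Omega$, we have $P_j(z,\mathbf T_j)=0$ there, and hence identically. With $\partial_l=\partial/\partial z_l$, define

$$J(z,w,t)=\det\bigl[t\,\delta_{jl}\,w_j\partial_wP_j(z,w_j)+z_l\partial_lP_j(z,w_j)\bigr]_{j,l},\qquad N(z,t)=\det\nolimits_{V_\mu}J(z,\mathbf T(z),t).$$

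Then $N\in\mathcal R[t]$. Also, $J(z,z^{2n},2n)$ is the Jacobian determinant of the functions $P_j(z,z_j^{2n})$ with respect to $\log z$.

**Proposition 3.** *There is no $t_0\in\mathbb C$ for which $N(z,t_0)$ vanishes identically in $z$.*

*Proof.* Let $z\in\Omega$ with $D(z)\neq0$, and let $\mathbf v$ be a unit joint eigenvector with eigenvalues $w_j$. Put $G_{jl}(z,\mathbf v)=\langle\mathbf v,\mathbf T_j^{-1}z_l\partial_l\mathbf T_j\,\mathbf v\rangle$. Differentiating $P_j(z,\mathbf T_j)=0$ and pairing with $\mathbf v$ gives $z_l\partial_lP_j=-w_j\partial_wP_j\cdot G_{jl}$. Therefore

$$J(z,w,t)=\det(tI-G)\prod_jw_j\partial_wP_j(z,w_j),$$

and the last product is nonzero.

Suppose that $N(\cdot,t_0)=0$. Then $t_0$ is an eigenvalue of $G(z,\mathbf v)$ for some unit joint eigenvector $\mathbf v$. By compactness, this holds at every $z\in\Omega$.

Now put $u=iU\xi$ and let $U\to\infty$ along a sequence on which $\mathbf v$ converges. By (4), the limit is a joint eigenvector of the $H_j(\xi)$. We have

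$$z_l\partial_l=\bigl(u_l^2-\tfrac14\bigr)\frac{\partial}{\partial u_l},\qquad R_{jl}(d)^{-1}R_{jl}'(d)=\frac{1+(j,l)}{1-d^2},$$

and each factor in (3) tends to $1$. It follows that $\operatorname{diag}(\xi)\,G\operatorname{diag}(\xi)^{-1}$ tends to the symmetric matrix $\Gamma(\xi,\mathbf v)$ with quadratic form

$$\sum_{j<l}a_{jl}\left[\Bigl(\frac{\xi_jy_j-\xi_ly_l}{\xi_j-\xi_l}\Bigr)^2+\Bigl(\frac{\xi_jy_j+\xi_ly_l}{\xi_j+\xi_l}\Bigr)^2\right],\qquad a_{jl}=\langle\mathbf v,(1+(j,l))\mathbf v\rangle\in[0,2]. \tag{5}$$

So at every $\xi\in\mathcal C$, the number $t_0$ is an eigenvalue of $\Gamma(\xi,\mathbf v)$ for some unit joint eigenvector $\mathbf v$ of the $H_j(\xi)$.

For every unit vector $\mathbf v$, the graph with edges $\{jl:a_{jl}>0\}$ is connected. Otherwise, all transpositions across some cut would send $\mathbf v$ to $-\mathbf v$. These transpositions generate $\mathbb S_k$, so $\mu$ would be $[1^k]$. Hence $\Gamma$ is positive definite by (5). Its off-diagonal entries are nonpositive, and they are negative on the edges, so its least eigenvalue is simple by the Perron–Frobenius theorem.

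Take $\xi^0$ as in Lem. 3, scaled so that $\xi_1^0<1$, and consider the segment

$$\xi(s)=(1-s)(1,\dots,1)+s\xi^0\in\mathcal C,\qquad 0<s<s^*=1/(1-\xi^0_1).$$

Some real linear combination of the $H_j(\xi(s))$ has distinct eigenvalues outside a discrete set of $s$. By Rellich's theorem [12, Sec. II.6], it has an analytic orthonormal eigenbasis on $(0,s^*)$. The product of $\det(t_0I-\Gamma)$ over this basis vanishes identically. Therefore one analytic branch $\Gamma(s)$ has the eigenvalue $t_0$ for all $s$. Its least eigenvalue $\ell(s)$ is positive and analytic.

By compactness, the graph Laplacian with weights $a_{jl}$ has spectral gap at least some $g>0$, uniformly in $\mathbf v$. On the hyperplane $\sum\xi_jy_j=0$, the form (5) is thus at least $g(\xi_k-\xi_1)^{-2}\sum(\xi_jy_j)^2$. So the second eigenvalue of $\Gamma(s)$ tends to infinity as $s\to0$. It follows that $\ell(s)=t_0$ for small $s$, and hence for all $s$.

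As $s\to s^*$, however, $\xi_1\to0$ while the other coordinates have positive limits. Then $0<\ell(s)\le\Gamma_{11}(s)\to0$, which is a contradiction. ∎

## 5 Ramification and the Depth of Radical Formulas

Fix embeddings of $\overline{\mathbb Q}$ into each $\overline{\mathbb Q}_p$, and normalize $v_p(p)=1$. The letter $\beta$ denotes a Galois conjugate of the point under discussion, and $\mathbb E$ denotes the average over its conjugates. For a finite extension $K/\mathbb Q_p$, let $\mathfrak d_p(K)$ be the valuation $v_p$ of its different.

### 5.1 Values of Polynomials at Small Points

**Lemma 4.** *Let $(\alpha_\nu)$ be generic and small, and fix $L$. For large $\nu$, no nonzero rational polynomial of degree less than $L$ in each variable vanishes at $\alpha_\nu$. In particular, the degree of $E(\alpha_\nu)$ over $\mathbb Q$ tends to infinity.*

*Proof.* Otherwise, normalize the offending polynomials and pass to a subsequence on which they converge to some $P\ne0$. Each of them vanishes on a whole Galois orbit. Bilu's theorem then shows that $|P|$ has integral zero on the unit torus, which is impossible. ∎

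The point of the next lemma is its uniformity in the prime and in the polynomial.

**Lemma 5.** *Let $(\alpha_\nu)$ be generic and small, and fix $d\geq1$ and $\eta>0$. For large $\nu$, the following holds for every prime $p$ and every nonzero $F\in\mathbb Z[z]$ of degree at most $d$ in each variable. All but a fraction $\eta$ of the conjugates $\beta$ of $\alpha_\nu$ satisfy*

$$|v_p(\beta_j)|\le\eta\quad(1\le j\le k),\qquad v_p(F(\beta))\le v_p(\operatorname{content}F)+\eta .$$

*Proof.* The first condition fails for a fraction at most $2h(\alpha_\nu)/(\eta\log2)$ of the conjugates. For the second, we may assume that $F$ is primitive. Choose integers $s>1/\eta$ and $q\ge2$, and put $L=kdsq^2$.

Let $\mathcal P_L$ be the lattice of integer polynomials of degree less than $L$ in each variable. Multiplication by $F$ is injective modulo $p^q$. So the sublattice $p^q\mathcal P_L+F^{sq}\mathcal P_{L-dsq}$ has index

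$$p^{\,q(L^k-(L-dsq)^k)}\le p^{L^k}<(p+1)^{L^k}.$$

By the pigeonhole principle, it contains a nonzero $P$ with coefficients in $[-p,p]$. By Lem. 4, $P(\alpha_\nu)\neq0$ once $\nu$ exceeds a bound that does not depend on $p$ or $F$.

At every prime $p'$, we have $v_{p'}(P(\beta))\ge-L\sum_j\max(0,-v_{p'}(\beta_j))$. At $p'=p$, this bound increases by $q$ whenever $v_p(F(\beta))\ge1/s$. Let $\delta$ be the fraction of such conjugates. At the infinite place,

$$\log|P(\beta)|\le\log(pL^k)+L\sum_j\log^+|\beta_j|.$$

The product formula $\mathbb E\log|P(\beta)|=\sum_{p'}\log p'\;\mathbb E\,v_{p'}(P(\beta))$ now gives

$$\delta\le\frac1q+\frac{k\log L+Lh(\alpha_\nu)}{q\log2}.$$

Take $q$ large, and then $\nu$ large. ∎

### 5.2 Differents of Bethe Points

The next lemma is the standard bound of the different by a Jacobian.

**Lemma 6.** *Suppose that $f_1,\dots,f_k\in\mathbb Z[z^{\pm1}]$ vanish at $\beta\in(\overline{\mathbb Q}_p^\times)^k$ and have exponents of absolute value at most $e$, where $e\geq1$. Then*

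$$\mathfrak d_p(\mathbb Q_p(\beta))\le v_p\bigl(\det[z_l\partial_lf_j](\beta)\bigr)+ke\sum_l|v_p(\beta_l)|.$$

*Proof.* After inverting some variables, we may assume that $\beta$ is integral. Put $g_j=(z_1\cdots z_k)^ef_j$, and write $g_j(z)-g_j(z')=\sum_lq_{jl}(z,z')(z_l-z_l')$ with integer polynomials $q_{jl}$. Let $\Delta=\det[q_{jl}]$. Then $\Delta(\sigma\beta,\beta)=0$ for each nonidentity embedding $\sigma$ of $\mathbb Q_p(\beta)$ over $\mathbb Q_p$.

For $\zeta$ in the inverse different,

$$\zeta\Delta(\beta,\beta)=\sum_\sigma\sigma(\zeta)\Delta(\sigma\beta,\beta)$$

is a $\mathbb Z_p[\beta]$-linear combination of traces $\operatorname{Tr}(\zeta\beta^m)$ with $m\in\mathbb Z_{\ge0}^k$, so it is integral. Thus the different divides

$$\Delta(\beta,\beta)=(\beta_1\cdots\beta_k)^{ke-1}\det[z_l\partial_lf_j](\beta).\qquad∎$$

**Definition 2.** Let $c$ be a positive integer. A sequence $(\alpha_\nu)$ has *differents bounded by $c$* if the following holds for every $\eta>0$ and all large $\nu$. For every prime $p$, all but a fraction $\eta$ of the conjugates $\beta$ of $\alpha_\nu$ satisfy $\mathfrak d_p(\mathbb Q_p(\beta))\le v_p(c)+\eta$.

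**Proposition 4.** *There is an integer $c=c(\mu)$ such that every generic and small sequence of Bethe points has differents bounded by $c$.*

*Proof.* Choose $e$ such that $D^eN$ and all the $D^eP_j$ have coefficients in $\mathbb Z[z]$. Write $D^eN=\sum_mN_m(t)z^m$. By Prop. 3, the $N_m$ have no common complex root, so they generate an ideal of $\mathbb Z[t]$ containing a positive integer $c_0$. The content of $D^eN(z,2n)$ therefore divides $c_0$ for every $n$. Put $c_1=c_0\cdot\operatorname{content}D$ and $\rho=v_p(c_1)+\eta$.

Apply Lem. 5 to $D$ and to $D^eN(z,2n)$, where $n$ is the level of the point. Outside a fraction $2\eta$ of the conjugates, we obtain $v_p(N(\beta,2n))\le C\rho$. At these conjugates, each of the finitely many elements of $\mathcal R[t]$ that occur below has valuation at least $-C\rho$ at $(\beta,2n)$.

The eigenvalues of $\mathbf T_j^{\pm1}(\beta)$ and of $J(\beta,\mathbf T(\beta),2n)$ consequently have valuation at least $-C\rho$. Since $\beta_j^{2n}$ is an eigenvalue of $\mathbf T_j(\beta)$, we get $n|v_p(\beta_j)|\le C\rho$. Since $J(\beta,\beta^{2n},2n)$ is one eigenvalue of a matrix with determinant $N(\beta,2n)$, its valuation is at most $C\rho$.

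Now apply Lem. 6 to $f_j=D^eP_j(z,z_j^{2n})$, whose exponents are at most $Cn$. This gives $\mathfrak d_p(\mathbb Q_p(\beta))\le C\rho$, and we may take $C$ to be an integer. Set $c=c_1^C$ and rescale $\eta$. ∎

### 5.3 From Bounded Differents to Unsolvability

For $m>0$, let $I_p(m)\subseteq\operatorname{Gal}(\overline{\mathbb Q}_p/\mathbb Q_p)$ be the ramification group with upper index $m-1$. It is a normal subgroup, it decreases with $m$, and it is the inertia group for $m\le1$. Let $o_K(m)$ be the common size of its orbits on the embeddings of $K$. The conductor–discriminant formula for the permutation representation [18, Ch. VI] reads

$$\mathfrak d_p(K)=\int_0^\infty\Bigl(1-\frac1{o_K(m)}\Bigr)dm. \tag{6}$$

Thus $\mathfrak d_p(K)\le m$ if $I_p(m)$ fixes $K$ pointwise, and $\mathfrak d_p(K)\ge m/2$ otherwise.

**Proposition 5.** *Let $(\alpha_\nu)$ be generic and small, with differents bounded by $c$. Put $\lambda_\nu=E(\alpha_\nu)$.*

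*(i) For each $r$, we have $\lambda_\nu\notin\mathbb K_r$ for large $\nu$.*

*(ii) If $c\le60$ and the $\lambda_\nu$ are totally real, then $\lambda_\nu$ is not expressible by radicals for large $\nu$.*

*Proof.* Suppose not. Pass to a subsequence on which every $\lambda_\nu$ lies in $\mathbb K_r$, in case (i), or is expressible by radicals, in case (ii).

Put $m_p=2v_p(c)+1$. Let $\mathcal N$ be the closed normal subgroup of $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ generated by all the $I_p(m_p)$, and let $M$ be its fixed field. Number fields in $M$ are unramified at primes not dividing $c$. By (6), their local differents at $p\mid c$ are at most $m_p$, so their root discriminants are bounded.

We first show that the fields $F_\nu=\mathbb Q(\lambda_\nu)\cap M$ have bounded degree. In case (i), their Galois closures lie in $M\cap\mathbb K_r$ and have groups of derived length at most $r+1$, so Leshin's theorem applies. In case (ii), we use that $\log\operatorname{rd}F_\nu$ is the sum over $p\mid c$ of $\log p$ times the average local different. The different of a subfield divides that of the field. Hence, for each $\eta>0$ and all large $\nu$,

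$$\log\operatorname{rd}F_\nu\le\sum_{p\mid c}\bigl(v_p(c)+\eta+\eta m_p\bigr)\log p .$$

So $\limsup\operatorname{rd}F_\nu\le c<60.8$, and Odlyzko's bound applies. In both cases, $[F_\nu:\mathbb Q]\le\ell_0$ for some $\ell_0$.

Now take $\eta<1/(2\ell_0)$ and $\nu$ large. If $I_p(m_p)$ moves $\beta$, then $\mathfrak d_p(\mathbb Q_p(\beta))\ge v_p(c)+\frac12$ by (6). So each element of $I_p(m_p)$ moves at most a fraction $\eta$ of the conjugates of $\alpha_\nu$, and hence of $\lambda_\nu$. The group $\mathcal N$ has $[F_\nu:\mathbb Q]$ orbits of equal size on the conjugates of $\lambda_\nu$. On each orbit, it therefore induces a solvable transitive group generated by elements that move fewer than half of the points.

Such a group acts on a single point. Otherwise, it would act primitively on a system of at least two blocks. A solvable primitive group acts by affine maps on a finite vector space, so each nonidentity element moves at least half of the blocks. All the generators would then fix every block, contrary to transitivity.

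Thus $\lambda_\nu$ has degree $[F_\nu:\mathbb Q]\le\ell_0$, which contradicts Lem. 4. ∎

**Theorem 1.** *Fix $\mu\vdash k$ with $\mu\neq[1^k]$, and fix $r\ge0$. As $n\to\infty$, the proportion of the eigenvalues of $\mathcal L$ on $V_{[n-k,\mu]}$, counted with multiplicity, that lie in $\mathbb K_r$ tends to zero.*

*Proof.* Suppose that the proportion is bounded away from zero for infinitely many $n$. Enumerate the proper algebraic subgroups. By Prop. 2, there are Bethe points $\alpha_\nu$, of levels tending to infinity, such that $E(\alpha_\nu)\in\mathbb K_r$ and $\alpha_\nu$ avoids the first $\nu$ subgroups. This sequence is generic and small by Lem. 1. Props. 4 and 5(i) give a contradiction. ∎

**Remark 1.** Transposing the shape replaces $\lambda$ by $2(n-1)-\lambda$. So Thm. 1, and Thm. 2 below, also hold for the transposed shapes.

## 6 The Shape $\gamma=[n-2,2]$: Every Eigenvalue and Every Depth

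*What more is needed to remove the exceptions and the bound on the depth?* We show that every sequence of Bethe points with levels tending to infinity is generic, that one may take $c=24$, and that the Bethe points give the entire spectrum.

Let $\mu=[2]$. Write $z_1=ab$, $z_2=a/b$, $x=(a+a^{-1})/2$, and $y=(b+b^{-1})/2$. Then $E(z)=4-4xy$. Define

$$A=\frac{1-(u_1+u_2)}{1+(u_1+u_2)}=\frac{y-a}{y-a^{-1}}=\frac{z_1+z_2-2z_1z_2}{z_1+z_2-2},$$

$$B=\frac{1-(u_1-u_2)}{1+(u_1-u_2)}=\frac{x-b}{x-b^{-1}}=\frac{1+z_1z_2-2z_1}{1+z_1z_2-2z_2}.$$

By (3), $\mathbf T_1=AB$ and $\mathbf T_2=A/B$. So the Bethe equations say that, for a common sign $\epsilon=\pm1$,

$$a^{2n}=(z_1z_2)^n=\epsilon A,\qquad b^{2n}=(z_1/z_2)^n=\epsilon B. \tag{7}$$

### 6.1 Genericity

**Lemma 7.** *Every sequence of Bethe points with levels tending to infinity is generic and small.*

*Proof.* The heights tend to zero by Lem. 1.

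We first show that $z_1$ and $z_2$ cannot both be roots of unity. For a root of unity $\zeta\ne\pm1$, we have $v_2(1+\zeta)\le\frac12$. Hence

$$\frac{1-\zeta}{1+\zeta}=-1+\frac2{1+\zeta}\equiv1$$

modulo the maximal ideal of $\overline{\mathbb Z}_2$. If $z_1,z_2$ were roots of unity, then so would be $A$ and $B$, by (7). Admissibility gives $z_1,A,B\ne\pm1$. But

$$\frac{1+z_1}{1-z_1}=2u_1=\frac{1-A}{1+A}+\frac{1-B}{1+B}$$

would then give $1\equiv1+1$, which is false. In particular, no point is a Bethe point at two different levels.

Now suppose that infinitely many terms of the sequence lie in one proper algebraic subgroup. Then infinitely many distinct pairs $(a,b)$ satisfy one relation $a^ib^j=1$ with $(i,j)\neq(0,0)$. Infinitely many of them lie on a single component $a=\zeta t^r$, $b=\zeta't^s$, where $\gcd(r,s)=1$ and $ir+js=0$. By (7), $A^{2i}B^{2j}=1$ at these points. So $A^s/B^r$ is a nonzero constant on the component. Inverting or exchanging $a$ and $b$ does the same to $A$ and $B$, so we may assume that $r\ge s\ge0$. There are three cases.

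* If $r>s>0$, then $A\to0$ and $B\to1$ as $t\to0$, so the constant would be zero.
* If $s=0$, then $B$ is constant in $x$. This forces $b^2=1$, that is, $z_1=z_2$.
* If $r=s$, then $z_2$ is constant and $A/B=\dfrac{(1-u_2)^2-u_1^2}{(1+u_2)^2-u_1^2}$ is constant in $u_1$. This forces $u_2=0$, that is, $z_2=-1$.

The last two cases contradict admissibility. ∎

### 6.2 The Constant 24

Put $q_1=x^2-2xy+1$ and $q_2=y^2-2xy+1$. The function $\Phi=2n\log b-\log B$ satisfies

$$b\,\partial_b\Phi=\frac{2(nq_1+xy-1)}{q_1},\qquad a\,\partial_a\Phi=-\frac{(a-a^{-1})(b-b^{-1})}{2q_1}. \tag{8}$$

The symmetric formulas hold for $2n\log a-\log A$. The change from $(\log a,\log b)$ to $(\log z_1,\log z_2)$ contributes a factor $\pm\frac12$. So the Jacobian determinant of these two functions with respect to $\log z$ is

$$\pm\frac{2\Psi_n}{(4q_1)(4q_2)},\qquad\Psi_n=16\bigl[(nq_1+xy-1)(nq_2+xy-1)-(1-x^2)(1-y^2)\bigr]. \tag{9}$$

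Let

$$X=4xy=z_1+z_1^{-1}+z_2+z_2^{-1},\qquad Y=4(x^2+y^2)=4+(z_1+z_1^{-1})(z_2+z_2^{-1}).$$

Expanding (9) gives

$$\Psi_n=n(5n-4)X^2-n(2n-1)XY+4(n^2-n+1)Y-8(n-1)(2n-1)X+16n(n-2).$$

**Lemma 8.** *Every sequence of Bethe points with levels tending to infinity has differents bounded by $24$.*

*Proof.* The Laurent polynomials $X$ and $Y$ are algebraically independent modulo every prime. So the content of $\Psi_n$, as a Laurent polynomial in $z$, divides both $n(2n-1)$ and $4(n^2-n+1)=(2n-1)^2+3$. It therefore divides $12$.

The numerators and denominators of $A$ and $B$, written in terms of $z$, are four primitive polynomials. Up to a monomial, their product is $(4q_1)(4q_2)$. Apply Lems. 5 and 7 to these four polynomials and to $(z_1z_2)^2\Psi_n$. Outside a fraction $5\eta$ of the conjugates, the four polynomials have valuations of absolute value at most $C\eta$, and $v_p(\Psi_n)\le v_p(12)+C\eta$. By (7), we also have $n|v_p(\beta_j)|\le C\eta$ there.

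Clear the denominators of $A$ and $B$ in (7). At a solution, this multiplies the determinant (9) by the two numerators, up to sign. Lem. 6 now gives $\mathfrak d_p(\mathbb Q_p(\beta))\le v_p(24)+C\eta$. ∎

### 6.3 Completeness

Solving (7) for $x$ and $y$ gives $x=f_\epsilon(y)$ and $y=f_\epsilon(x)$, where

$$f_+(\cos\phi)=\frac{\sin(n-1)\phi}{\sin n\phi},\qquad f_-(\cos\phi)=\frac{\cos(n-1)\phi}{\cos n\phi}.$$

These are odd rational functions of degrees $n-1$ and $n$, and each is asymptotic to $1/(2y)$ at infinity. By (8), each $f=f_\epsilon$ satisfies

$$(1-y^2)f'(y)=1-xy-nq_1,\qquad x=f(y). \tag{10}$$

Call a fixed point $y\in\mathbb P^1$ of $f\circ f$ *good* if $y$ and $x=f(y)$ are finite, differ from $\pm1$, and satisfy $x\ne\pm y$.

A good fixed point gives a Bethe point. Indeed, these conditions make the four numbers $z_j^{\pm1}$ distinct. Also, $b^{2n}(x-b^{-1})=\epsilon(x-b)$ and $b^2\ne1$ force both $x-b^{\pm1}$ to be nonzero, and likewise for $y-a^{\pm1}$. So $z$ is admissible and (7) holds.

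**Lemma 9.** *For $n>8$, the maps $f_+\circ f_+$ and $f_-\circ f_-$ together have at least $2n(n-3)$ good fixed points, counted with multiplicity.*

*Proof.* Let $d$ be the degree of $f$. Then $f\circ f$ has $d^2+1$ fixed points with multiplicity.

We have $f_-(\pm1)=\pm1$. The points $\pm1$ are not fixed by $f_+\circ f_+$. To see this, note that $f_+(\pm1)=\pm(n-1)/n$, while twice any solution of $f_+(x)=\pm1$ is an algebraic integer. So a fixed point that is not good either satisfies $f(y)=\pm y$ or belongs to the cycle $\{0,\infty\}$.

Each of the equations $f(y)=y$ and $f(y)=-y$ has at most $d+1$ solutions. If $d$ is even, they share the solution $0$, and $\{0,\infty\}$ is not a cycle. If $d$ is odd, then $\{0,\infty\}$ is a cycle. So at most $2d+1$ fixed points are not good when $d$ is even, and at most $2d+4$ when $d$ is odd.

All of these fixed points are simple, because their multipliers differ from $1$:

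* If $f(y)=y$, the multiplier is $f'(y)^2$. Here $f'(y)=1-n$ by (10), except that $f_-'(\pm1)=1-2n$.
* If $f(y)=-y$, the multiplier is again $f'(y)^2$. By (10), it equals $1$ only if $4y^2$ is $-4n/(3n-2)$ or $-4(n-2)/(3n)$. For $n>8$, both numbers lie strictly between $-2$ and $-1$. But $b^{2n}(b^2+3)=\epsilon(3b^2+1)$ shows that $b$ is an algebraic unit, so $2y$ is an algebraic integer.
* For the cycle $\{0,\infty\}$, equation (10) gives $f(y)\sim1/(ny)$ at $0$. The multiplier is $n/2$.

One of the degrees $n-1$ and $n$ is even and the other is odd. So the number of good fixed points is at least

$$n^2+(n-1)^2+2-\bigl(2(2n-1)+5\bigr)=2n(n-3).\qquad∎$$

**Theorem 2.** *There is an $n_0$ such that, for all $n\ge n_0$, the $n(n-3)/2$ eigenvalues of $\mathcal L$ on $V_{[n-2,2]}$ are distinct and none of them is expressible by radicals.*

*Proof.* For large $n$, the following three statements hold for all Bethe points of level $n$. In each case, infinitely many exceptions would form a generic and small sequence by Lem. 7, contrary to the results cited.

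1. $E(z)$ is not expressible by radicals (Prop. 1, Lem. 8, and Prop. 5(ii)).
2. $\Psi_n(z)\ne0$ (Lem. 4).
3. $E(z)$ determines $z$ up to permuting and inverting coordinates (Lem. 2).

By (9) and (10), statement 2 says that $f'(x)f'(y)\ne1$, so the good fixed points are simple. The pair $(x,y)$ determines $\epsilon$. Lem. 9 therefore gives at least $2n(n-3)$ distinct pairs $(x,y)$.

By statement 3, the value $E(z)$ determines $xy$ and $x^2+y^2$, so it arises from at most four pairs. Prop. 1 thus yields at least $n(n-3)/2$ distinct eigenvalues on

$$\mathcal M=V_{[n]}\oplus V_{[n-1,1]}\oplus V_{[n-2,2]},$$

and by statement 1 none of them is expressible by radicals. The eigenvalues on the first two summands are given by (1). So all the eigenvalues just found belong to $V_{[n-2,2]}$, and they exhaust its dimension. ∎

## 7 Extensions and Future Directions

Three questions remain open.

### 7.1 The Threshold

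We have not computed $n_0$. Sec. 2 shows that $n_0\ge7$. Quantitative forms of the theorems of Bilu and Zhang would be the natural route to an explicit upper bound.

### 7.2 Unbounded Depth for Other Shapes

For $\mu\ne[2]$, we exclude formulas of each fixed depth, but not formulas whose depth grows with $n$. By Prop. 5(ii), this gap closes for any $\mu$ for which Prop. 4 holds with $c(\mu)\le60$. Larger constants seem to require a new idea, since infinite class field towers supply solvable fields of unbounded degree and bounded root discriminant.

### 7.3 Growing Shapes and Integer Eigenvalues

Our constants depend on $\mu$, so the results do not cover shapes such as $[n/2,n/2]$. Edelman and White conjectured that every integer eigenvalue of the permutahedron already occurs in a hook shape [8]; see also [5, Sec. 8.1]. Thm. 2 confirms this for the eigenvalues of shape $[n-2,2]$ when $n$ is large, since none of them is an integer. For other shapes, the exceptional eigenvalues allowed by Thm. 1 remain to be classified.
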